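# Stability of Stochastic Linear Programs under Limited Independence

Claude

*Autonomous unpublished manuscript*

Kaňková [13] proved that the optimal value of a two-stage stochastic program depends continuously on the distribution of its random parameters. She proposed approximating this distribution by step distributions and left the error estimate open. We treat linear second stages with a non-random matrix, whose prices and right-hand sides are affine in independent bounded parameters. Up to a rescaling of the noise by 1 + ε and a small additive error, the optimal value is determined by the marginal distributions whose dimension is polynomial in 1/ε and in the *logarithm* of the problem size. For normal parameters, moments of such an order suffice. For general concave second stages the statement is false.

If the prices and right-hand sides are non-negative and vary within a bounded ratio, and the first-stage profit is non-negative, we obtain an explicit step distribution of quasi-polynomial size with any fixed relative error. We also give a deterministic quasi-polynomial method for any number of stages, again up to a rescaling of the noise. It assumes bounded decisions, finitely valued independent parameters and linearly penalized constraints.

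## 1. INTRODUCTION

A stochastic program is almost always solved with a substitute $G'$ in place of the true distribution function $G$ of its $s$ random parameters. A stability theorem says which substitutes are safe. In [13] it is shown that the optimal value $I(G')$ tends to $I(G)$ when $G'$ tends to $G$ in the $s$-dimensional Lévy metric. The hypothesis on the feasible sets is verified there for linear constraints with a non-negative matrix.

Later estimates by probability metrics (see [21]) require a number of scenarios exponential in $s$. No deterministic method that uses only convexity and function values can avoid this [10]. Exponentially small errors are #P-hard to attain, even for independent uniform parameters [6], [8]. Sampling attains moderate accuracy with polynomially many scenarios, but only with high probability, and its bounds grow exponentially with the number of stages [22]. The quasi-Monte Carlo analysis in [9] relies on a small effective dimension. In practice one often just matches moments of low order [11].

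We prove that for linear programs, information of low order does suffice. Let $N$ be the total number of second-stage variables, constraints and random parameters. Theorem 1 compares a distribution with independent components with *any* distribution that has the same $k$-dimensional marginals, where $k$ is polynomial in $\ln N$ and $1/\varepsilon$. Theorems 2 and 3 deduce stability of two-stage problems, with constants independent of the entries of the matrix. Theorems 4 and 5 give the approximation methods. To my knowledge, no deterministic method of subexponential complexity was known for these classes. The exponents below are large and have not been optimized.

The closest results belong to the theory of pseudorandomness. Polylogarithmic independence suffices for circuits of bounded depth [4], and there are deterministic approximations for polytopes with few facets [20] and for maxima of few linear forms [17]. The optimal value of a linear program, however, may have exponentially many linear pieces.

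Our proof uses the factorization of the duality gap due to Yannakakis [24]. We test it with a truncated noise operator, as in the pseudo-calibration method [3], [5]. Approximating the factors by non-negative functions of low degree is the strategy of [14] and [16]. The new step is Lemma 2: after slight smoothing, a bounded non-negative function is close in $L^2$ to the square of a polynomial whose degree is polylogarithmic in the reciprocal error and independent of the dimension.

## 2. AUXILIARY ASSERTIONS ON NON-NEGATIVE FUNCTIONS

We write $E_s$ for Euclidean space, $|\cdot|$ for the Euclidean norm of vectors and tensors, and $f^\pm=\max(\pm f,0)$. The letters $C,c$ denote positive absolute constants, which may change from line to line. Throughout,
$$0<\varepsilon\le 1,\qquad \rho=\frac1{1+\varepsilon},\qquad l\ge2\ \text{ is an integer},\qquad \eta=7\cdot2^{-l}.$$

Let $\gamma$ be a standard normal vector of any finite dimension. For $f\in L^2(\gamma)$, let $f=\sum_j f_j$ be its Hermite expansion by degrees, and put $\mathcal O_tf=\sum_j t^jf_j$ for complex $|t|\le1$. We use three standard facts (see [19]):

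- Mehler's formula: $\mathcal O_{\cos\theta}f(v)=\mathsf Ef(v\cos\theta+\gamma\sin\theta)$.
- Hypercontractivity: $\|P\|_l\le l^{j/2}\|P\|_2$ for polynomials $P$ of degree $j$.
- For smooth $f$ with bounded derivatives,

$$\mathsf E|\nabla^if(\gamma)|^2=\sum_j j(j-1)\cdots(j-i+1)\,\|f_j\|_2^2. \tag{1}$$

The first lemma uses an analytic continuation argument of the kind found in [7] and [18].

**Lemma 1.** If $f\in L^4(\gamma)$ is real, $0<\tau<1$ and $d$ is a positive integer, then there is a real polynomial $P$ of degree at most $d$ with
$$\|\mathcal O_{1-\tau}f-P\|_4\le2\tau^{-2}e^{-d\tau^2/2}\|f\|_4 .$$

Proof. The operator $\mathcal O_{\tanh\zeta}$ is a contraction of $L^\infty$ for real $\zeta$, and of $L^2$ for $|\operatorname{Im}\zeta|\le\pi/4$. Apply Stein's interpolation theorem [23] between the lines $\operatorname{Im}\zeta=0$ and $\operatorname{Im}\zeta=2\beta$, where $|\beta|\le\pi/8$. It shows that the operator is a contraction of $L^4$ on the middle line $\operatorname{Im}\zeta=\beta$.

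Put $t(w)=\tanh(\frac12\operatorname{artanh}w)$ for $|w|<1$. Then $\mathcal O_{t(w)}f=\sum_j P_jw^j$ is holomorphic in $L^2$ and bounded in $L^4$ by $\|f\|_4$. Cauchy's formula gives $\|P_j\|_4\le\|f\|_4$. Since $t(0)=0$, each $P_j$ is a real linear combination of $f_0,\dots,f_j$. The value $t=1-\tau$ corresponds to $w=2t/(1+t^2)\le1-\tau^2/2$. Take $P=\sum_{j\le d}P_jw^j$ and sum the geometric tail. □

**Lemma 2.** Let $0\le f\le1$, $0<\theta<\pi/2$ and $K\ge\max(1,\cot\theta)$. There is a real polynomial $P$ with
$$\|\mathcal O_{\cos\theta}f-P^2\|_2\le\eta,\qquad \deg P^2\le D(l,K):=\lceil Cl^6K^4(l+\ln K)\rceil .$$

Proof. Put $\tilde f=\max(f,2^{-l})$, $\bar f=\mathcal O_{\cos\theta}\tilde f$, $F=\bar f^{1/2}$ and $B=K\sqrt l$. Then $2^{-l}\le\bar f\le1$. Differentiation of Mehler's formula gives
$$\nabla^j\bar f(v)=\cot^j\theta\;\mathsf E\big[\tilde f(v\cos\theta+\gamma\sin\theta)\,\mathrm{He}_j(\gamma)\big],$$
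where $\mathrm{He}_j$ is the Hermite tensor. For a unit tensor $a$, the polynomial $\langle a,\mathrm{He}_j\rangle$ has $L^2$ norm at most $\sqrt{j!}$. Hölder's inequality with exponent $l$ and hypercontractivity therefore yield
$$|\nabla^j\bar f|\le \sqrt{j!}\,B^j\bar f^{\,1-1/l}\le 2\,j!\,B^j\bar f .$$

Thus the norms of the Taylor coefficients of $\bar f(v+\cdot)/\bar f(v)-1$ are majorized by the coefficients of $2Bt/(1-Bt)$. The coefficients of $\sqrt{1+t}$ have modulus at most one, and the norm is submultiplicative for symmetrized tensor products. Hence the Taylor series of $F(v+\cdot)/F(v)$ is majorized by
$$\Big(1-\frac{2Bt}{1-Bt}\Big)^{-1}=\frac{1-Bt}{1-3Bt}.$$
Consequently $|\nabla^jF|\le j!\,(3B)^j$ everywhere.

Use (1) with $i=2l$, and treat $j<4l$ and $j\ge4l$ separately. This gives
$$\sum_j j^{2l}\|F_j\|_2^2\le(4l)^{2l}+2^{2l}\big((2l)!\big)^2(3B)^{4l}\le(76\,l^2B^2)^{2l}.$$
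Let $\tau=(608\,l^2B^2)^{-1}$ and $\mathcal O=\mathcal O_{1-\tau}$. Since $1-(1-\tau)^j\le\tau j$, the function $(1-\mathcal O)^lF$ has $L^2$ norm at most $8^{-l}$. Its supremum norm is at most $2^l$, so its $L^4$ norm is at most $2^{-l}$.

Further, $F-(1-\mathcal O)^lF=\mathcal OF^*$, where $F^*=\sum_{j<l}(1-\mathcal O)^jF$ satisfies $|F^*|\le2^l$. Apply Lemma 1 to $F^*$ with $d=\lceil2\tau^{-2}\ln(2\cdot4^l\tau^{-2})\rceil$. We obtain $P$ of the required degree with $\|F-P\|_4\le2\cdot2^{-l}$. Finally,
$$\|\mathcal O_{\cos\theta}f-P^2\|_2\le2^{-l}+\|F-P\|_4\|F+P\|_4\le\eta .\qquad\square$$

We now pass to finite product spaces. Let $\lambda$ be uniform on $\{1,\dots,M\}^s$, where $M\ge2$. Let $\mathcal P_D$ be the span of the functions that depend on at most $D$ coordinates, and let $\Pi$ be the orthogonal projection onto it.

Let $\mathcal Rf$ be the expectation of $f$ when each coordinate, independently, is kept with probability $\rho$ and otherwise redrawn uniformly. In the Hoeffding decomposition [19], $\mathcal R$ multiplies the component indexed by a set $S$ by $\rho^{|S|}$, and $\Pi$ retains the components with $|S|\le D$.

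**Lemma 3.** Let $D=D(l,32\varepsilon^{-1}\ln M)$. Let $\lambda'$ be a random element of $\{1,\dots,M\}^s$ such that any set of at most $2D$ of its coordinates is uniformly distributed. Then $\mathcal T_0=\Pi\mathcal R$, regarded as an operator from $L^2(\lambda)$ to $L^2(\lambda')$, is a contraction, and
$$\mathcal T_0p=\mathcal Rp,\quad \mathcal T_0^*p=\mathcal Rp\quad(p\in\mathcal P_D),\qquad\quad \|(\mathcal T_0f)^-\|_2\le\eta\quad(0\le f\le1).$$

Proof. The two scalar products agree on $\mathcal P_D$. This gives everything except the last inequality.

For $v\in E_M$, let $\psi(v)$ be the index of its largest coordinate. Let $\gamma,\tilde\gamma$ be independent standard normal vectors in $E_M$, and put
$$\pi(\theta)=\mathsf P\{\psi(\gamma\cos\theta+\tilde\gamma\sin\theta)\ne\psi(\gamma)\}.$$
Let $a=\sqrt{2\ln M}$, so that $a\ge1$ and $a\ge\mathsf E\max_i\gamma_i$. By a shift of the largest coordinate, the probability that it exceeds all the others by more than $t$ equals $\mathsf E\exp(-t\max_i\gamma_i-t^2/2)$. The complementary probability is thus at most $\min(1,at+t^2/2)\le2at$. Taking $t=\tan\theta\,(\max_i\tilde\gamma_i-\min_i\tilde\gamma_i)$, we get $\pi(\theta)\le8\tan\theta\,\ln M$.

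By continuity, some $\theta\in(0,\pi/2)$ satisfies $\pi(\theta)=(1-\rho)(1-1/M)$. For this angle, $\cot\theta\le32\varepsilon^{-1}\ln M$. By symmetry, the transition from $\psi(\gamma)$ to the perturbed index is exactly the one that defines $\mathcal R$.

Now apply $\psi$ to each of $s$ independent blocks of a normal vector $\gamma\in E_{Ms}$. Then
$$\mathcal Rf=\mathsf E[\mathcal O_{\cos\theta}(f\circ\psi)\mid\psi].$$
Let $P$ be given by Lemma 2 for $f\circ\psi$, and put $p=\mathsf E[P^2\mid\psi]$. The function $p$ is non-negative everywhere. It belongs to $\mathcal P_D$, because each monomial of $P^2$ involves at most $D$ blocks. The difference $\mathcal T_0f-p=\Pi(\mathcal Rf-p)$ has norm at most $\eta$ in $L^2(\lambda)$, hence also in $L^2(\lambda')$. □

Let $\xi,\xi'$ be random vectors in $E_s$ with distribution functions $G,G'$. We consider two conditions.

(i) The components of $\xi$ are independent, $\mathsf E\xi_i=0$ and $|\xi_i|\le1$. The marginals of $G$ and $G'$ of dimension at most $k$ coincide.

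(ii) The vector $\xi$ is standard normal. The mixed moments of $G$ and $G'$ of order at most $k$ coincide.

**Lemma 4.** Let $l\ge2+\ln(1/\varepsilon)$. Assume (i) with $k\ge C\varepsilon^{-4}l^{11}$, or (ii) with $k\ge C\varepsilon^{-2}l^7$. Then there is a linear contraction $\mathcal T:L^2(G)\to L^2(G')$ such that

1. $\mathcal T1=1$ and $\mathcal T^*1=1$;
2. $\|\mathcal Tz_i-\rho z_i\|_2\le\eta$ and $\|\mathcal T^*z_i-\rho z_i\|_2\le\eta$ for each coordinate function $z_i$;
3. $\|(\mathcal Tf)^-\|_2\le\eta$ whenever $0\le f\le1$.

Proof. Under (ii), let $\cos\theta=\rho$, so that $\cot\theta\le\varepsilon^{-1/2}$. Put $D=D(l,\varepsilon^{-1/2})$ and $\mathcal Tf=\sum_{j\le D}\rho^jf_j$. Since $k\ge2D$, the two scalar products agree on polynomials of degree at most $D$. This gives the contraction property and assertions 1 and 2. With $P$ from Lemma 2, $\mathcal Tf-P^2$ is an orthogonal projection of $\mathcal O_\rho f-P^2$, which gives assertion 3.

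Under (i), take $M=4^l$. Let $G_i$ be the distribution function of $\xi_i$. Using independent randomization, draw $V_i$ uniformly from $[G_i(\xi_i-),G_i(\xi_i)]$. Then $V_i$ is uniform on $[0,1]$ and $\xi_i=G_i^{-1}(V_i)$ almost surely. Put $\lambda_i=\lceil MV_i\rceil$, and construct $\lambda'$ from $\xi'$ in the same way. Lemma 3 applies to $\lambda,\lambda'$.

Define $\mathcal T$ as the composition of three contractions: conditional expectation given $\lambda$, then $\mathcal T_0$, then conditional expectation given $\xi'$. Assertions 1 and 3 follow from Lemma 3 and Jensen's inequality.

The function $\bar z_i=\mathsf E[\xi_i\mid\lambda_i]$ has mean zero, so $\mathcal T_0$ and $\mathcal T_0^*$ both map it to $\rho\bar z_i$. The oscillations of $G_i^{-1}$ on the $M$ cells sum to at most $2$. Hence $\|\xi_i-\bar z_i(\lambda_i)\|_2\le2/\sqrt M=2\cdot2^{-l}$, and the same holds for $\xi'_i,\lambda'_i$. Using this bound before and after applying $\mathcal T_0$ or $\mathcal T_0^*$ proves assertion 2. □

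## 3. STABILITY OF THE EXPECTED OPTIMAL VALUE

Let $A$ be an $(m\times n)$ matrix. Let $q(v)=q_0+Qv$ and $h(z)=h_0+Hz$ be affine functions on $E_s$. Put $N=m+n+s$ and
$$\varphi(v,z)=\max\{\langle q(v),x\rangle\mid x\ge0,\ Ax\le h(z)\},\qquad \Phi_G(r)=\mathsf E\,\varphi(\xi/r,\,r\xi). \tag{2}$$
Thus $\Phi_G(1)$ is the expected optimal value, and $r$ rescales the noise. We assume:

(iii) On $Z\times Z$, where $Z$ is an open convex set containing the support of $(1+\varepsilon)\xi$, the function $\varphi$ is finite and
$$|\varphi(v,z)-\varphi(v',z')|\le L(|v-v'|+|z-z'|).$$

**Theorem 1.** Let $0<\delta\le1$ and let (iii) hold. Assume either (i) with $k\ge C\varepsilon^{-4}\ln^{11}\frac N{\varepsilon\delta}$, or (ii) with $k\ge C\varepsilon^{-2}\ln^{7}\frac N{\varepsilon\delta}$. Then
$$\Phi_G(1+\varepsilon)-\delta L\ \le\ \Phi_{G'}(1)\ \le\ \Phi_G\Big(\frac1{1+\varepsilon}\Big)+\delta L .$$

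Proof. Let $x$ be the primal optimal solution of least norm at $(v,z)$, and let $y$ be the dual optimal solution of least norm at $(v',z')$. These are semialgebraic, hence Borel, functions. The quantity $\Delta=\langle y,h(z)\rangle-\langle q(v'),x\rangle$ has two expressions:
$$\Delta=\langle h(z)-Ax,\,y\rangle+\langle x,\,A^{T}y-q(v')\rangle, \tag{3}$$
$$\Delta=\varphi(v',z')-\varphi(v,z)+\langle H^Ty,z-z'\rangle+\langle Q^Tx,v-v'\rangle. \tag{4}$$
The vector $H^Ty$ is a supergradient of $\varphi(v',\cdot)$ at $z'$, and $Q^Tx$ is a subgradient of $\varphi(\cdot,z)$ at $v$. By (iii), both have norm at most $L$.

Take $\mathcal T$ from Lemma 4 with $l=\lceil C\ln(N/\varepsilon\delta)\rceil$. We treat simultaneously the two cases
$$(G_1,G_2,\mathcal S,r)=(G,G',\mathcal T,1/\rho)\quad\text{and}\quad(G',G,\mathcal T^*,1).$$
For $\zeta$ in the support of $G_1$ and $\zeta'$ in the support of $G_2$, substitute
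$$(v,z)=(\zeta/r,\ r\zeta),\qquad (v',z')=(\zeta'/(\rho r),\ \rho r\zeta').$$
All these points belong to $Z$. Define a linear functional $\Lambda$ on finite sums of products of square integrable functions by
$$\Lambda[a(\zeta)b(\zeta')]=\langle\mathcal Sa,b\rangle_{L^2(G_2)} .$$
By bilinearity, its value does not depend on the representation of the sum.

First apply $\Lambda$ to (4). Assertion 1 of Lemma 4 gives
$$\Lambda[\Delta]=\Phi_{G_2}(\rho r)-\Phi_{G_1}(r)+r\sum_i\langle\mathcal S\zeta_i-\rho\zeta_i',(H^Ty)_i\rangle+\frac1{\rho r}\sum_i\langle(Q^Tx)_i,\rho\zeta_i-\mathcal S^*\zeta'_i\rangle .$$
By assertion 2,
$$\Lambda[\Delta]\le\Phi_{G_2}(\rho r)-\Phi_{G_1}(r)+4s\eta L. \tag{5}$$

Next put $\omega=1+|\cdot|$. From (4) we have $\Delta\le8L\,\omega(\zeta)\omega(\zeta')$. By (3), $\Delta$ is a sum of $m+n$ products of a non-negative function of $\zeta$ and a non-negative function of $\zeta'$. Each product obeys the same bound as $\Delta$, for all pairs $(\zeta,\zeta')$. After rescaling its factors, each product that does not vanish identically therefore has the form $8L\,ab$, with $0\le a\le\omega$ and $0\le b\le\omega$.

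Name the factors so that $a$ is the one defined on the support of $G$. In both cases $\Lambda[ab]=\langle\mathcal Ta,b\rangle_{L^2(G')}$. Let $R=1+\sqrt s+2l$. Then $\|(\omega-R)^+\|_{L^2(G)}\le\eta$. This is trivial under (i), and under (ii) it follows from $\mathsf P\{|\xi|>\sqrt s+t\}\le e^{-t^2/2}$.

Write $a=\min(a,R)+(a-R)^+$. Assertion 3 and the contraction property give $\|(\mathcal Ta)^-\|_2\le(R+1)\eta$. Since $b\ge0$ and $\|b\|_2\le1+\sqrt s$, we obtain
$$\Lambda[\Delta]\ge-8L(m+n)(R+1)(1+\sqrt s)\,\eta. \tag{6}$$
By (5) and (6),
$$\Phi_{G_1}(r)-\Phi_{G_2}(\rho r)\le CN^2l\,2^{-l}L\le\delta L .$$
The two cases are the two asserted inequalities. □

**Remark 1.** Equality constraints and free variables reduce to (2) at the cost of doubling $m$ and $n$. No bound on the primal or dual solutions is assumed. To reach a prescribed additive error, $L$ enters $k$ only through its logarithm.

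## 4. STABILITY OF TWO-STAGE PROBLEMS

Let $U$ be any set of first-stage decisions. The data $A,q,h$ in (2) may now depend on $u\in U$ in any way, with $N$ fixed. For a first-stage profit $g$, put
$$\Psi_G(u)=g(u)+\mathsf E\,\varphi_u(\xi,\xi),\qquad I(G)=\sup\{\Psi_G(u)\mid u\in U\}.$$
We remove the rescaling for two classes of problems. The first is described by the following conditions, in which $\kappa\ge1$.

(iv) Both $G$ and $G'$ are concentrated on $Z_0=[0,1]^s$, and $G$ has independent components.

(v) For every $u$, we have $g(u)\ge0$, the function $\varphi_u$ is finite on $Z_0\times Z_0$, and each component $a$ of $q$ and $h$ satisfies $0\le\max_{Z_0}a\le\kappa\min_{Z_0}a$.

Finiteness is automatic for the matrices considered in [13], which are non-negative with non-zero columns. Other matrices are allowed too, for example those of flow problems with random capacities.

As in [13], the Lévy distance of two distribution functions $G,G'$ is the infimum of those $t>0$ for which $G(z-t\mathbf 1)-t\le G'(z)\le G(z+t\mathbf 1)+t$ for all $z$.

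**Theorem 2.** Let (iv) and (v) hold, and put
$$k=\Big\lceil C\Big(\frac\kappa\varepsilon\Big)^4\ln^{11}\frac{\kappa N}\varepsilon\Big\rceil .$$
Suppose that the corresponding marginals of $G$ and $G'$ of dimension at most $k$ coincide or, more generally, have Lévy distance less than $t_0=(\varepsilon/\kappa N)^{Ck}$. Then
$$|\Psi_{G'}(u)-\Psi_G(u)|\le\varepsilon\,\Psi_G(u)\qquad\text{for all }u\in U. \tag{7}$$
In particular $(1-\varepsilon)I(G)\le I(G')\le(1+\varepsilon)I(G)$, and every maximizer $u'$ of $\Psi_{G'}$ satisfies $\Psi_G(u')\ge(1-2\varepsilon)I(G)$.

Proof. Fix $u$. We may assume $g(u)=0$. The optimal value in (2) is non-decreasing and positively homogeneous in the price vector, and likewise in the right-hand side. Let $\varphi_0$ be its value when every component of $q,h$ is replaced by its minimum over $Z_0$. Then $\varphi_0\le\varphi\le\kappa^2\varphi_0$ on $Z_0\times Z_0$.

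Each component $a$ satisfies $\|\nabla a\|_1\le\kappa\min_{Z_0}a$. Hence, for $v,z\in Z_0$ and $\|v'-v\|_\infty,\|z'-z\|_\infty\le t\le1/\kappa$,
$$(1-\kappa t)^2\varphi(v,z)\le\varphi(v',z')\le(1+\kappa t)^2\varphi(v,z). \tag{8}$$
So $0\le\varphi\le4\kappa^2\varphi_0$ when both arguments lie in the $1/\kappa$-neighbourhood of $Z_0$ in the maximum norm. Since $\varphi$ is convex in $v$ and concave in $z$, the inequality in (iii) holds on the open $1/(2\kappa)$-neighbourhood with $L=8\kappa^3\varphi_0$.

Suppose first that the marginals coincide. Move the origin to $\mathsf E\xi$, and apply Theorem 1 with $\varepsilon/(6\kappa)$ in place of $\varepsilon$ and with $\delta=\varepsilon/(16\kappa^3)$. By (8), the rescaling changes $\Phi_G(1)$ by at most $\varepsilon\Phi_G(1)/2$. Also $\delta L=\varepsilon\varphi_0/2\le\varepsilon\Phi_G(1)/2$. This proves (7).

In the general case we discretize and then correct the marginals, in the manner of [1]. Let $M=\lceil256\kappa^3s/\varepsilon\rceil$. Replace each coordinate $t$, independently, by $j/M$ with probability
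$$\pi_j(t)=\Big(1-\frac1M\Big)(1-|Mt-j|)^++\frac1{M(M+1)},\qquad j=0,\dots,M .$$
Denote the resulting distributions by $\hat G,\hat G'$. Each coordinate moves by at most $2/M$ in expectation. So each of the two expected values changes by at most $4Ls/M\le\varepsilon\varphi_0/8$.

For a set $S$ of at most $k$ coordinates, the Lévy bound gives
$$|G'_S(z)-G_S(z)|\le t_0+\sum_{i\in S}\mathsf P\{|\xi_i-z_i|\le t_0\}.$$
The integral of the right side over $[0,2]^S$ is at most $(k+1)2^kt_0$. We can write $\pi_j(t)=\int_t^2w_j$ with $|w_j|\le M$. By Fubini's theorem, the point probabilities of $\hat G_S$ and $\hat G'_S$ then differ by at most $(4M)^kt_0$. Those of $\hat G_S$ are at least $(2M^2)^{-k}$.

Let $p$ be the projection of $d\hat G'/d\hat G-1$, in $L^2(\hat G)$, onto the span of the functions of at most $k$ coordinates. By the Hoeffding decomposition, $p$ is a signed sum of at most $(3s)^k$ conditional expectations of $d\hat G'/d\hat G-1$, each given at most $k$ coordinates. Therefore
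$$|p|\le t_1:=(24sM^3)^kt_0\le\frac{\varepsilon}{4\kappa^2}.$$
The probability distribution $G''=(\hat G'+(t_1-p)\hat G)/(1+t_1)$ has the same $k$-dimensional marginals as $\hat G$. Its expected value differs from that of $\hat G'$ by at most $t_1\kappa^2\varphi_0\le\varepsilon\varphi_0/4$. The first part of the proof, with $\varepsilon/4$, gives $|\Psi_{G''}-\Psi_{\hat G}|\le\varepsilon\Psi_{\hat G}/4\le\varepsilon\Psi_G/2$. The four errors sum to at most $\varepsilon\Psi_G$. □

The second class is that of complete recourse with normal right-hand sides.

(vi) The prices are non-random and, for every $u$, the set $Y_u=\{y\ge0\mid A^Ty\ge q\}$ is non-empty and bounded.

Put $\sigma(u)=-\mathsf E\min\{\langle y,H\xi\rangle\mid y\in Y_u\}\ge0$. This is the expected cost of compensating the noise alone. Since $H$ is arbitrary, the right-hand sides may have any covariance matrix.

**Theorem 3.** If (vi) holds, and (ii) holds with $k\ge C\varepsilon^{-2}\ln^7(N/\varepsilon)$, then
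$$|\Psi_{G'}(u)-\Psi_G(u)|\le\varepsilon\,\sigma(u)\qquad\text{for all }u\in U .$$

Proof. Here $\varphi(z)=\min_{y\in Y_u}\langle y,h_0+Hz\rangle$. For $w,w'\in H^TY_u$ we have
$$\sigma\ge\mathsf E\max(\langle w,\xi\rangle,\langle w',\xi\rangle)=|w-w'|/\sqrt{2\pi}.$$
Hence $\varphi(z)-\langle w,z\rangle$ has Lipschitz constant at most $3\sigma$. It has the form (2), with two more variables and one more constraint, and it has the same expected values as $\varphi$. Superadditivity of the minimum gives $\Phi_G(r+t)\ge\Phi_G(r)-t\sigma$ for $t\ge0$. Apply Theorem 1 with $\varepsilon/2$ and $\delta=\varepsilon/6$. □

The next two examples show that, for fixed $\kappa\ge3$, the order of $k$ in Theorem 2 is correct up to the powers. In both, $G$ is uniform on $\{-1,1\}^s$. After an affine change of the parameters, (iv) and (v) hold with $\kappa=3$.

**Example 1.** Let $s=100k$. Since $\sum_{i\le k}\binom si\le(100e)^k<2^{9k}$, we can choose greedily a $(9k\times s)$ matrix over $\mathbb F_2$ in which any $k$ columns are linearly independent. Let $W$ be its row space, written as sign vectors, and let $G'$ be uniform on $W$. The $k$-dimensional marginals of $G$ and $G'$ coincide. Put
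$$\varphi(z)=\max\{x\ge0\mid x\le2-\langle w,z\rangle/s\ \text{ for all }w\in W\}.$$
Then $\mathsf E\varphi(\xi')=1$, whereas $\mathsf E\varphi(\xi)\ge2-\sqrt{2\ln|W|/s}>1.6$. Thus $k\ge c\ln N$ is necessary when $\varepsilon\le1/3$. Moreover, $\varphi$ is concave with values in $[1,3]$. So for general concave second stages, even $k=s/100$ is insufficient.

**Example 2.** Let $s$ be even, let $k=s-1$, and let $G'$ be uniform on $\{\prod_i z_i=1\}$. The function $\varphi(z)=2-|\sum_iz_i|/s$ needs one variable and two constraints. Averaging first over two coordinates, we find
$$|\mathsf E\varphi(\xi')-\mathsf E\varphi(\xi)|=\Big|\mathsf E\Big[\varphi(\xi)\prod_i\xi_i\Big]\Big|=\frac1s\,\mathsf P\Big\{\sum_{i\le s-2}\xi_i=0\Big\}\ge cs^{-3/2}.$$
Thus $k$ must grow as a power of $1/\varepsilon$.

## 5. DETERMINISTIC APPROXIMATION OF TWO-STAGE AND MULTISTAGE PROBLEMS

We first give the step distribution for the scheme of [13]. Let $G$ be as in (iv), and let $k$ be the number in Theorem 2 for $\varepsilon/3$. Let $M$ be the least power of two with $M\ge48\kappa^3s/\varepsilon$, and identify $\{1,\dots,M\}$ with the field of $M$ elements. To each polynomial $\pi$ of degree less than $k$ over this field, assign the scenario
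$$z_i^\pi=G_i^{-1}\Big(\frac{\pi(i)-1/2}{M}\Big),\qquad i=1,\dots,s. \tag{9}$$
Let $G'$ give equal weight to all these polynomials.

**Theorem 4.** The distribution $G'$ has at most
$$\exp\Big(C\Big(\frac\kappa\varepsilon\Big)^4\ln^{12}\frac{\kappa N}\varepsilon\Big)$$
atoms. It satisfies (7) simultaneously for all problems of size at most $N$ that fulfil (v).

Proof. Let $\hat G$ be the product of the one-dimensional marginals of $G'$. In the quantile coupling, each coordinate of $\hat G$ differs from that of $G$ by at most $1/M$ in expectation. With $L,\varphi_0$ as in the proof of Theorem 2,
$$|\Psi_{\hat G}-\Psi_G|\le2Ls/M\le\varepsilon\varphi_0/3 .$$
By Lagrange interpolation, the values of a random $\pi$ at any $k$ or fewer points are independent and uniform [12]. Theorem 2 applied to $\hat G,G'$ completes the proof. □

**Remark 2.** Suppose that $U$ is a polyhedron, $g$ and $h$ are affine in $u$, and $A,q$ do not depend on $u$. Then $I(G')$ is the value of a linear program with one copy of $x$ per scenario. If the data and the quantiles in (9) are given as rational numbers, this is a deterministic approximation scheme. It runs in quasi-polynomial time whenever $\kappa/\varepsilon$ is bounded by a fixed power of $\ln N$.

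With more stages, a small scenario set lets the decision maker infer the future from the past. We prevent this by using decision rules of low degree. Polynomial rules were proposed for multistage problems in [2]. Lemma 3 supplies an a priori guarantee for rules of this type.

Let $M\ge2$ be a power of two, and let $\lambda$ be uniform on $\{1,\dots,M\}^s$. Let $\xi_i$ be a given function of $\lambda_i$, with $\mathsf E\xi_i=0$ and $|\xi_i|\le1$. Fix sets $S_1,\dots,S_n\subset\{1,\dots,s\}$. A policy $x$ is *admissible* if $x_j$ takes values in $[0,1]$ and depends only on $(\lambda_i)_{i\in S_j}$. Nested sets $S_j$ describe a problem with any number of stages.

We penalize violated constraints, as in Section 4 of [13], with the weights absorbed into $A$ and $h$:
$$J(x,r)=\mathsf E\Big[\langle q(\xi/r),x\rangle-\sum_{i=1}^m(Ax-h(r\xi))_i^+\Big],\qquad J(r)=\max_{x\text{ admissible}}J(x,r).$$
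Assume that all data, including $\varepsilon$ and $\delta$, are rational, and that the coefficients of $A,q,h$ have modulus at most $R$, where $R\ge1$.

**Theorem 5.** Let $0<\varepsilon\le1/3$ and $0<\delta\le1$. A deterministic algorithm finds an admissible policy $\hat x$ and a number $\hat J$ such that
$$J\big((1+\varepsilon)^2\big)-\delta\ \le\ \hat J\ \le\ J(\hat x,1)+\delta .$$
Its running time is polynomial in the input length and in $\exp\big(\varepsilon^{-4}\ln^{12}\frac{NMR}{\varepsilon\delta}\big)$. If the prices are non-random, then also
$$J(1)-J(\hat x,1)\le3\varepsilon\,\big(J(1)-J(2)\big)+2\delta .$$

Proof. Put $r=1+\varepsilon$ and $\mu=\delta/(2n)$. Choose the least $l$ with $16N^2R\eta\le\mu$, and take $D$ from Lemma 3. Construct $\lambda'$ by evaluating a random polynomial of degree less than $2D$ at $s$ points of the smallest binary field with at least $Ms$ elements, and keeping $\log_2M$ bits of each value. Let $\xi'$ be the corresponding parameter vector.

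Let $\ell_i(x,z)$ run through the components of $Ax-h(z)$ and the functions $NR(x_j-1)$ and $-NRx_j$. There are at most $2N$ of them. Let $\hat J$ be the maximum of
$$\mathsf E\Big[\langle q(\xi'/r),p(\lambda')\rangle-\sum_i\ell_i(p(\lambda'),r\xi')^+\Big]-\mu\|p\|^2, \tag{10}$$
where each $p_j\in\mathcal P_D$ depends only on the coordinates in $S_j$, and $\|p\|^2=\sum_j\|p_j\|_2^2$. This is a concave quadratic program with $(NM)^{O(D)}$ variables and constraints. It can be solved within the stated time [15].

For the left inequality, let $x$ attain $J(r^2)$ and put $p=\mathcal T_0x$. This $p$ is allowed in (10), because $\Pi$ and $\mathcal R$ introduce no new coordinates. By Lemma 3,
$$\mathsf E\langle q(\xi'/r),p\rangle=\mathsf E\langle q(\xi/r^2),x\rangle,\qquad \ell_i(p,r\xi')=\mathcal T_0f_i,$$
where $f_i=\ell_i(x,r^2\xi)$ and $|f_i|\le4NR$. For any $f$ we have
$$(\mathcal T_0f)^+\le\mathcal T_0(f^+)+(\mathcal T_0(f^+))^-+(\mathcal T_0(f^-))^-.$$
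Hence $\mathsf E(\mathcal T_0f_i)^+\le\mathsf Ef_i^++8NR\eta$. Since $\|p\|^2\le n$,
$$\hat J\ge J(r^2)-16N^2R\eta-\mu n\ge J(r^2)-\delta .$$

For the right inequality, let $p$ attain $\hat J$. Put $\tilde x=\mathcal Rp=\mathcal T_0^*p$ and $f_i=\ell_i(p,r\xi')$. Then
$$\mathsf E\langle q(\xi),\tilde x\rangle=\mathsf E\langle q(\xi'/r),p\rangle,\qquad \ell_i(\tilde x,\xi)=\mathcal T_0^*f_i,\qquad \|f_i\|_2\le2NR(1+\|p\|).$$
Let $\chi$ be the indicator of $\{\mathcal T_0^*f_i>0\}$. Lemma 3, applied to $\chi$ and to $1-\chi$, shows that $\mathcal T_0\chi$ is within $2\eta$ in $L^2$ of a function with values in $[0,1]$. Thus
$$\mathsf E(\mathcal T_0^*f_i)^+=\langle\mathcal T_0\chi,f_i\rangle\le\mathsf Ef_i^++2\eta\|f_i\|_2 .$$

Obtain $\hat x$ by truncating each coordinate of $\tilde x$ to $[0,1]$. This policy is admissible. The integrand of $J(\cdot,1)$ is $NR$-Lipschitz in each $x_j$, so the added penalties cover the loss from truncation. Therefore
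$$J(\hat x,1)\ge\hat J+\mu\|p\|^2-\tfrac\mu2(1+\|p\|)\ge\hat J-\delta .$$

If the prices are non-random, $J(x,r)$ is jointly concave, so $J(r)$ is concave. Jensen's inequality gives $J(r)\le J(0)$, so $J$ is non-increasing for $r\ge0$. As $(1+\varepsilon)^2\le1+3\varepsilon\le2$, we get $J(1)-J((1+\varepsilon)^2)\le3\varepsilon(J(1)-J(2))$. The last assertion follows. □

The results above do not cover random recourse matrices, and the best exponents in Theorems 1–3 remain open.

## REFERENCES

[1] N. Alon, O. Goldreich, Y. Mansour: Almost k-wise independence versus k-wise independence. Inform. Process. Lett. *88* (2003), 107–110.

[2] D. Bampou, D. Kuhn: Scenario-free stochastic programming with polynomial decision rules. Proc. IEEE Conference on Decision and Control, 2011.

[3] B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra, A. Potechin: A nearly tight sum-of-squares lower bound for the planted clique problem. SIAM J. Comput. *48* (2019), 687–735.

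[4] M. Braverman: Polylogarithmic independence fools AC⁰ circuits. J. ACM *57* (2010).

[5] J. Brown-Cohen, P. Raghavendra: Extended formulation lower bounds for refuting random CSPs. Proc. SODA, 2020.

[6] M. Dyer, L. Stougie: Computational complexity of stochastic programming problems. Math. Program. *106* (2006), 423–432.

[7] A. Eskenazis, P. Ivanisvili: Polynomial inequalities on the Hamming cube. Probab. Theory Related Fields *178* (2020), 235–287.

[8] G. A. Hanasusanto, D. Kuhn, W. Wiesemann: A comment on "Computational complexity of stochastic programming problems". Math. Program. *159* (2016), 557–569.

[9] H. Heitsch, H. Leövey, W. Römisch: Are Quasi-Monte Carlo algorithms efficient for two-stage stochastic programs? arXiv:1306.3815.

[10] A. Hinrichs, E. Novak, H. Woźniakowski: The curse of dimensionality for the class of monotone functions and for the class of convex functions. J. Approx. Theory *163* (2011), 955–965.

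[11] K. Høyland, S. W. Wallace: Generating scenario trees for multistage decision problems. Management Sci. *47* (2001), 295–307.

[12] A. Joffe: On a set of almost deterministic k-independent random variables. Ann. Probab. *2* (1974), 161–162.

[13] V. Kaňková: Stability in the stochastic programming. Kybernetika *14* (1978), no. 5.

[14] P. Kothari, R. Meka, P. Raghavendra: Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. Proc. STOC, 2017.

[15] M. K. Kozlov, S. P. Tarasov, L. G. Khachiyan: Polynomial solvability of convex quadratic programming. Soviet Math. Dokl. *20* (1979), 1108–1111.

[16] J. R. Lee, P. Raghavendra, D. Steurer: Lower bounds on the size of semidefinite programming relaxations. Proc. STOC, 2015.

[17] R. Meka: A polynomial time approximation scheme for computing the supremum of Gaussian processes. Ann. Appl. Probab. *25* (2015), 465–476.

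[18] M. Mendel, A. Naor: Nonlinear spectral calculus and super-expanders. Publ. Math. IHÉS *119* (2014), 1–95.

[19] R. O'Donnell: Analysis of Boolean Functions. Cambridge University Press, 2014.

[20] R. O'Donnell, R. A. Servedio, L.-Y. Tan: Fooling polytopes. J. ACM *69* (2022).

[21] G. Ch. Pflug, A. Pichler: Approximation of multistage stochastic processes. arXiv:2611.35763.

[22] A. Shapiro, A. Nemirovski: On complexity of stochastic programming problems. In: Continuous Optimization, Springer, 2005, 111–146.

[23] E. M. Stein: Interpolation of linear operators. Trans. Amer. Math. Soc. *83* (1956), 482–492.

[24] M. Yannakakis: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. *43* (1991), 441–466.
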